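# Regularity of Tensor Product Approximations beyond the Regularity of the Target Function

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Uschmajew, the factors of a locally best canonical or Tucker approximation in $L^2$, written with minimal length, lie in $H^s$ if the target function does. We prove the same conclusion when the Sobolev weight is replaced by the ratio of the largest to the second largest of the weights of the individual variables. In particular, the target needs to be smooth only in thin cones around the frequency axes. Among the weighted Fourier spaces between $H^s$ and $L^2$, we characterize those in which a generic function has $H^s$ factors and, for two variables, those in which every function does. As an application, such approximations to a molecular eigenfunction with an isolated eigenvalue of finite multiplicity have factors that are real analytic away from the nuclei.

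**Keywords** Tensor products · Low-rank approximation · Optimal subspace approximation · Sobolev spaces · Electronic wave functions

**Mathematics Subject Classification** 15A69 · 41A46 · 46E35 · 81V55

## 1 Introduction

Let $N\ge2$ and $\mathbb R^{\mathbf d}=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N}$. Since $L^2(\mathbb R^{\mathbf d})=\bigotimes_nL^2(\mathbb R^{d_n})$, every square integrable function $f$ is a limit of finite sums of products. Prescribing the number of terms leads to the *canonical rank-$r$ approximation*
$$\Big\|f-\sum_{k=1}^r u_k^1\otimes\dots\otimes u_k^N\Big\|_0=\min,\tag{1.1}$$
where $\|\cdot\|_0$ is the $L^2$ norm. Prescribing dimensions instead leads to the *optimal subspace* or *Tucker approximation*
$$\|f-g\|_0=\min,\qquad g\in U_1\otimes\dots\otimes U_N,\quad \dim U_n\le r_n,\tag{1.2}$$
in which the subspaces are unknown. Problem (1.1) may have no global solution [5], so we work with local minima. How smooth are their factors?

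Uschmajew [16, Theorems 4.5 and 5.2] proved that they are at least as smooth as $f$. Given $s_n\ge0$, put $W_n=(1+|\omega_n|^2)^{s_n/2}$, and let $W_{(1)}\ge\dots\ge W_{(N)}$ be these $N$ numbers in decreasing order. His result is that $W_n\hat f\in L^2$ implies $u_k^n\in H^{s_n}$ in representations of minimal length. For all variables together, the hypothesis is $W_{(1)}\hat f\in L^2$.

We show in Theorems 4.1 and 5.1 that it suffices to assume
$$\frac{W_{(1)}}{W_{(2)}}\,\hat f\in L^2 .\tag{1.3}$$
This contains the earlier theorems, and it asks for no smoothness at all at frequencies where two of the weights are comparable. For example, if $f\in L^2(\mathbb R^N)$ has $s$ square integrable derivatives in the single direction $(1,\dots,1)$, then all factors lie in $H^s$ (Corollary 4.3). The function $f$ itself need not lie in any Sobolev space of positive order.

We also determine how far the hypothesis can be weakened. Consider the spaces defined by $\mu\hat f\in L^2$, with $1\le\mu\le CW_{(1)}$. In such a space, a generic function in the sense of Baire has $H^{s_n}$ factors if and only if
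$$\mu\ge c\,\frac{W_{(1)}}{W_{(2)}\cdots W_{(N)}}\quad\text{almost everywhere, for some }c>0\tag{1.4}$$
(Theorem 6.1). For $N=2$ this shows that (1.3) defines the largest such space in which the conclusion always holds. For $N\ge3$, condition (1.4) still gives every function a positive fraction of the expected regularity, but this fraction can be arbitrarily small (Theorem 6.3).

The weights need not be Sobolev weights, and this allows us to localize. In Theorem 7.2 we consider eigenfunctions of molecular Hamiltonians for isolated eigenvalues of finite multiplicity. Their best approximations have factors that are real analytic away from the nuclei, in spite of the electron–electron cusps.

Our starting point is the first-order condition of [16]. Later regularity results for minimal subspaces, singular value decompositions and tensor trains [2, 4] also transfer to the factors a smoothness that is assumed for $f$. For $N=2$, our use of (1.3) is an instance of a principle of Krein [12] and Lax [13] on eigenvectors of symmetric operators that are compact in a second, stronger norm. For $N\ge3$ the equations are nonlinear, and the two thresholds (1.3) and (1.4) separate. The device of truncating a weight and absorbing a small term is familiar from decay estimates for eigenfunctions [1].

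Analyticity away from the nuclei is known for the electron density [7, 11], for the one-particle density matrix off the diagonal [9], and for solutions of multiconfiguration equations [8]. These results do not concern best $L^2$ approximations. In Sect. 7 we combine our theorem with the distortion method of Hunziker [10], which Jecko [11] applied to the density.

## 2 The Main Idea

In this section and the next, $\Omega=\Omega_1\times\dots\times\Omega_N$ is a product of $\sigma$-finite measure spaces, and $f\in L^2(\Omega)$. Scalars are complex, and $(\cdot,\cdot)_0$ is conjugate linear in the second argument. The first-order conditions of a real problem imply their complex versions, so the regularity results hold for real problems too.

For a function $w$ of the variables $x'=(x_m)_{m\ne n}$, define
$$\langle f,w\rangle_n(x_n)=\int f(x)\,\overline{w(x')}\,dx'.$$

**Definition 2.1** Finite-dimensional subspaces $U_n\subseteq L^2(\Omega_n)$, $n=1,\dots,N$, are *self-consistent* for $f$ if, for each $n$, every $u\in U_n$ has the form
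$$u=\langle f,w\rangle_n,\qquad w\in U^n:=\bigotimes_{m\ne n}U_m.\tag{2.1}$$
Since the dimensions are finite, there is a $\gamma>0$ such that $w$ can always be chosen with $\|w\|_0\le\gamma\|u\|_0$. We call $\gamma$ a *constant* of the system.

Self-consistency is preserved by unitary transformations of the individual spaces $L^2(\Omega_n)$.

A finite sum of products $g$ has *minimal subspaces* $U_n=\{\langle g,w\rangle_n:w\in L^2\}$, and $g\in\bigotimes_nU_n$ [6]. Write $B_n$ for an operator $B$ acting on the $n$th variable. We call $g$ *stationary* if
$$(f-g,B_ng)_0=0\quad\text{for all } n \text{ and all finite-rank operators } B.$$

**Lemma 2.2** *The minimal subspaces of a stationary $g\ne0$ are self-consistent. One may take $\gamma=1/\sigma$, where $\sigma$ is the smallest nonzero singular value of the $N$ matricizations of $g$.*

*Proof* Let $g=\sum_k\sigma_ku_k\otimes T_k$ be the singular value decomposition that separates the $n$th variable. The $u_k$ form an orthonormal basis of $U_n$, and the $T_k\in U^n$ are orthonormal. Taking $B=(\cdot,u_k)_0\,v$ gives $(f-g,v\otimes T_k)_0=0$ for all $v$. Hence $\langle f,T_k\rangle_n=\sigma_ku_k$. For $u=\sum_kc_ku_k$, take $w=\sum_k\bar c_k\sigma_k^{-1}T_k$. ∎

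In [16], only $w\in L^2$ is used in (2.1). But $w$ is built from the other factors, so any regularity they have can compensate for missing regularity of $f$. The following estimate makes this precise.

**Lemma 2.3** *If nonnegative measurable functions satisfy $V(x_n)\le\mu(x)\Psi(x')$, then*
$$\|V\langle f,w\rangle_n\|_0\le\|\mu f\|_0\,\|\Psi w\|_0 .$$

*Proof* Use $V|\langle f,w\rangle_n|\le\int|\mu f|\,|\Psi w|\,dx'$, apply Schwarz's inequality, and integrate the square over $x_n$. ∎

The resulting argument is circular, since no factor is known to be regular at the outset. The next section removes the circularity.

## 3 Spaces of Relative Regularity

Fix measurable weights $W_n:\Omega_n\to[1,\infty)$, with pointwise decreasing rearrangement $W_{(1)}\ge\dots\ge W_{(N)}$. Set
$$R=\frac{W_{(1)}}{W_{(2)}},\qquad P=\max\Big\{1,\frac{W_{(1)}}{W_{(2)}\cdots W_{(N)}}\Big\}.$$
Then $1\le P\le R\le W_{(1)}$, with $P=R$ if $N=2$. For every $n$,
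$$W_n\le R\max_{m\ne n}W_m,\qquad W_n\le P\prod_{m\ne n}W_m.\tag{3.1}$$
For $L\ge1$ let $W_{n,L}=\min\{W_n,L\}$. Both inequalities remain true when all $W_m$ are replaced by $W_{m,L}$, with $R$ and $P$ unchanged. Indeed, if a weight on the right is truncated, the right side is at least $L$.

For a weight $\mu\ge1$, let $L^2_\mu=\{f:\mu f\in L^2\}$, with norm $\|\mu f\|_0$. Define
$$\operatorname{tail}_\mu(f,K)=\|\mu f\,\mathbf 1_{\{W_{(1)}>K\}}\|_0 .$$
For $f\in L^2_\mu$ this tends to zero as $K\to\infty$.

**Lemma 3.1** *Let $U_1,\dots,U_N$ be self-consistent for $f$ with constant $\gamma$. Let $K\ge1$ and $0<\theta\le1$.*

(a) *If $2\gamma\sqrt{N-1}\,\operatorname{tail}_R(f,K)\le1$, then $\|W_nu\|_0\le2K\|u\|_0$ for all $n$ and $u\in U_n$.*

(b) *If $2^{N-1}\gamma K^{\theta(N-2)}\operatorname{tail}_P(f,K)<1$, then $\|W_n^\theta u\|_0\le2K^\theta\|u\|_0$ for all $n$ and $u\in U_n$.*

*Proof* In (a), put $\theta=1$. Let $M(L)$ be the largest of the norms of the multiplication operators $W_{n,L}^\theta:U_n\to L^2(\Omega_n)$. It is finite, since the weights are truncated. For a unit vector $u\in U_n$, choose $w$ as in (2.1) with $\|w\|_0\le\gamma$. Splitting at $W_n=K$ gives
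$$\|W_{n,L}^\theta u\|_0\le K^\theta+\big\|W_{n,L}^\theta\mathbf 1_{\{W_n>K\}}\langle f,w\rangle_n\big\|_0 .\tag{3.2}$$

(a) Since $w\in U^n$, we have $\|W_{m,L}w\|_0\le M(L)\gamma$ for each $m\ne n$. Hence
$$\big\|(\max_{m\ne n}W_{m,L})\,w\big\|_0\le\sqrt{N-1}\,M(L)\gamma .$$
Apply Lemma 2.3 to (3.2), using the truncated form of the first inequality in (3.1). This yields
$$M(L)\le K+\gamma\sqrt{N-1}\operatorname{tail}_R(f,K)\,M(L)\le K+\tfrac12M(L).$$
Thus $M(L)\le2K$. Monotone convergence as $L\to\infty$ proves (a).

(b) Operator norms multiply under Hilbert tensor products, so
$$\Big\|\prod_{m\ne n}W_{m,L}^\theta\,w\Big\|_0\le M(L)^{N-1}\gamma .$$
The second inequality in (3.1), together with $P^\theta\le P$, now gives
$$M(L)\le K^\theta+\gamma\operatorname{tail}_P(f,K)\,M(L)^{N-1}.$$
By hypothesis, this excludes the value $M(L)=2K^\theta$. Moreover, $M(1)\le1$ and $|M(L)-M(L')|\le|L^\theta-L'^\theta|$. By continuity, $M(L)<2K^\theta$ for all $L$. Let $L\to\infty$. ∎

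**Theorem 3.2** *Let $U_1,\dots,U_N$ be self-consistent for $f$. The following statements hold for all $n$.*

(i) *If $f\in L^2_R$, then $W_nU_n\subseteq L^2$.*

(ii) *If $f\in L^2_P$, then $W_n^\theta U_n\subseteq L^2$ for some $\theta>0$.*

(iii) *If $f\in L^2_P$ and $W_{(1)}^\varepsilon f\in L^2$ for some $\varepsilon>0$, then $W_n^\theta U_n\subseteq L^2$ for all $\theta<1$.*

(iv) *If $f\in L^2_P$ and $\inf_{K\ge1}K^{N-2}\operatorname{tail}_P(f,K)=0$, then $W_nU_n\subseteq L^2$.*

*Proof* Part (i) follows from Lemma 3.1(a) with $K$ large, and (iv) follows from Lemma 3.1(b) with $\theta=1$.

For (ii), first choose $K$ with $2^{2N-3}\gamma\operatorname{tail}_P(f,K)<1$. Then choose $\theta\in(0,1]$ with $K^\theta\le2$, and apply Lemma 3.1(b).

For (iii), we may assume $\varepsilon<1$. Suppose that $W_m^\theta U_m\subseteq L^2$ for all $m$, where $0\le\theta<1$. Put $\theta'=\theta+(1-\theta)\varepsilon$. By (3.1),
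$$W_n^{\theta'}\le P^\theta W_{(1)}^{(1-\theta)\varepsilon}\prod_{m\ne n}W_m^\theta\le\max\{P,W_{(1)}^\varepsilon\}\prod_{m\ne n}W_m^\theta .$$
Lemma 2.3 and (2.1) give $W_n^{\theta'}U_n\subseteq L^2$. Since $1-\theta'=(1-\theta)(1-\varepsilon)$, iteration from $\theta=0$ proves the claim. ∎

## 4 Regularity of Canonical Low-Rank Approximations

### 4.1 Notation

We apply Sect. 3 after the Fourier transform, with $\Omega_n=\mathbb R^{d_n}$ and $W_n=(1+|\omega_n|^2)^{s_n/2}$, $s_n\ge0$. We write
$$H_\mu=\{f\in L^2(\mathbb R^{\mathbf d}):\mu\hat f\in L^2\},\qquad \|u\|_{s_n}=\|W_n\hat u\|_0,\qquad\|f\|_{s_n,n}=\|W_n\hat f\|_0 .$$
For a term $T_k=u_k^1\otimes\dots\otimes u_k^N$, let $T_k^n$ be the product with the $n$th factor omitted. The *rank* of a function is the smallest number of terms needed to represent it.

### 4.2 Canonical Rank-$r$ Approximation

**Theorem 4.1** *Let $f\in L^2(\mathbb R^{\mathbf d})$. Let $g$ be a local minimum of $\|f-g\|_0$ among the functions of rank at most $r$, or the function represented by a local minimum of (1.1) with respect to the factors. In every representation $g=\sum_kT_k$ with $\operatorname{rank}g$ terms, the following statements hold for all $k$ and $n$.*

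(i) *If $f\in H_R$, then $u_k^n\in H^{s_n}$.*

(ii) *If $f\in H_P$, then $u_k^n\in H^{\theta s_n}$ for some $\theta>0$.*

(iii) *If $f\in H_P$ and $W_{(1)}^\varepsilon\hat f\in L^2$ for some $\varepsilon>0$, then $u_k^n\in H^{\theta s_n}$ for all $\theta<1$.*

(iv) *If $f\in H_P$ and $\inf_{K\ge1}K^{N-2}\operatorname{tail}_P(\hat f,K)=0$, then $u_k^n\in H^{s_n}$.*

*Proof* In any representation of $g$, replacing every $u_k^n$ by $u_k^n+tBu_k^n$, for one fixed $n$, produces $g+tB_ng$. For both kinds of local minima, $t\mapsto\|f-g-tB_ng\|_0^2$ therefore has a local minimum at $t=0$. So $g$ is stationary, and Lemma 2.2 and Theorem 3.2 apply to its minimal subspaces $U_n$.

In a representation of minimal length the $T_k^n$ are linearly independent, since otherwise one term could be distributed among the others [16, Lemma 4.3]. If $(z_k)$ is a system biorthogonal to them, then $u_k^n=\langle g,z_k\rangle_n\in U_n$. ∎

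*Remark 4.2* Taking $s_m=0$ for $m\ne n$ gives $R=W_n$, and (i) becomes [16, Theorem 4.5].

**Corollary 4.3** *Let $s_1=\dots=s_N=s$. All factors in Theorem 4.1 belong to $H^s$ under either of the following assumptions.*

(a) *For some $\delta>0$, the function $(1+|\omega|^2)^{s/2}\hat f$ is square integrable on each of the $N$ cones $\{\omega:|\omega_m|\le\delta|\omega_n|\text{ for all }m\ne n\}$.*

(b) *All $d_n$ are equal, and $(1+|\sum_nc_n\omega_n|^2)^{s/2}\hat f\in L^2$ for some nonzero real numbers $c_1,\dots,c_N$.*

*Proof* Outside the cones in (a), $R\le\max\{1,\delta^{-s}\}$. For (b), the inequality $|c_n\omega_n|\le|\sum_mc_m\omega_m|+\sum_{m\ne n}|c_m\omega_m|$ gives $R\le C(1+|\sum_mc_m\omega_m|^2)^{s/2}$. In both cases $f\in H_R$. ∎

For example, (b) holds for every $s$ if
$$f(x)=\phi(x_1+\dots+x_N)\,h(x_1-x_2,\dots,x_{N-1}-x_N),$$
where $\phi$ is a Schwartz function and $h\in L^2$ is arbitrary. All factors are then infinitely differentiable.

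### 4.3 Norm Estimates

Under hypothesis (i), Lemma 3.1(a) gives $\|u_k^n\|_{s_n}\le2K\|u_k^n\|_0$, where $K$ is determined by the tail of $\hat f$ and the number $\sigma$ in Lemma 2.2. Under the stronger hypothesis of [16], there is a bound involving only approximation errors. Unlike [16, (4.7)], it contains no condition number of a Gram matrix.

**Proposition 4.4** *Let $g=\sum_{k=1}^rT_k$ be a local minimum of (1.1), and let $e_{r-1}$ be the distance from $f$ to the functions of rank at most $r-1$. If $\|f-g\|_0<e_{r-1}$ and $\|f\|_{s_n,n}<\infty$, then*
$$\|u_k^n\|_{s_n}\le\frac{\|f\|_{s_n,n}}{(e_{r-1}^2-\|f-g\|_0^2)^{1/2}}\,\|u_k^n\|_0 .$$

*Proof* Let $z$ be the component of $T_k^n$ orthogonal to the $T_l^n$ with $l\ne k$. Varying the factors in the $n$th variable shows that $\langle f-g,T_l^n\rangle_n=0$ for all $l$. Hence $\langle f-g,z\rangle_n=0$, and so $\langle f,z\rangle_n=\|z\|_0^2u_k^n$. By Lemma 2.3,
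$$\|z\|_0\|u_k^n\|_{s_n}\le\|f\|_{s_n,n}.$$
The function $g-u_k^n\otimes z$ is a sum of products with the $T_l^n$, $l\ne k$, so its rank is at most $r-1$. Since $f-g\perp u_k^n\otimes z$,
$$e_{r-1}^2\le\|f-g\|_0^2+\|u_k^n\|_0^2\|z\|_0^2 .$$
Combining the two inequalities proves the claim. ∎

For a truncated singular value decomposition, the denominator is the $r$th singular value of $f$.

### 4.4 Regularization

The next result also removes the rank assumptions from [16, Theorem 4.10].

**Theorem 4.5** *Let $\lambda>0$. At a local minimum of $\|f-\sum_kT_k\|_0^2+\lambda\sum_k\|T_k\|_0^2$ with respect to the factors, statements* (i)–(iv) *of Theorem 4.1 hold for the factors of all nonzero terms.*

*Proof* Discard the zero terms. The first-order conditions are
$$\sum_k(1+\lambda\delta_{kl})(T_k^n,T_l^n)_0\,u_k^n=\langle f,T_l^n\rangle_n .$$
The coefficient matrix is the sum of a Gram matrix and a positive diagonal matrix, so it is invertible. Hence the spaces $\operatorname{span}_k\{u_k^n\}$ are self-consistent, and Theorem 3.2 applies. ∎

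## 5 Regularity of Optimal Subspace Approximations

Only an invariance property of the admissible set is needed.

**Theorem 5.1** *Let $\mathcal M$ be a set of functions of finite rank that is invariant under all invertible operators $I+B_n$ with $B$ of finite rank. If $g$ is a local minimum of $\|f-g\|_0$ on $\mathcal M$, then its minimal subspaces are self-consistent. Statements* (i)–(iv) *of Theorem 4.1 hold for all their elements.*

*The same is true if $f$ is antisymmetric and $\mathcal M$ consists of the sums of at most $r$ Slater determinants.*

*Proof* In the first case $g+tB_ng\in\mathcal M$ for small $t$, so $g$ is stationary. In the second case, differentiation along $(I+tB)^{\otimes N}g\in\mathcal M$ gives $\sum_n(f-g,B_ng)_0=0$. By antisymmetry the summands are equal, so $g$ is again stationary. Apply Lemma 2.2 and Theorem 3.2. ∎

The first case includes (1.2), tensor trains and hierarchical formats of bounded ranks. It also includes the closure of the set of functions of rank at most $r$, whose elements have matricizations of rank at most $r$. The second case is the format of [3].

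## 6 Optimality of the Hypotheses

We keep the Sobolev weights and work throughout with Fourier transforms, identifying $H_\mu$ with $L^2_\mu$. Rank-one approximation already shows that the hypotheses are sharp.

Let $\sigma(f)$ be the maximum of $|(f,T)_0|$ over all $T=u^1\otimes\dots\otimes u^N$ with $\|u^n\|_0\le1$. Approximating $f$ by finite sums of products shows that $(f,T)_0$ is weakly sequentially continuous in the factors. Hence the maximum exists. For $f\neq0$, the *maximizers* $T$ have unit factors, and the best rank-one approximations are the functions $(f,T)_0T$.

We choose phases so that $(f,T)_0=\sigma(f)$. Writing $T[n;b]$ for $T$ with its $n$th factor replaced by $b$, the first-order condition is
$$(f,T[n;b])_0=\sigma(f)\,(u^n,b)_0\quad\text{for all }b\in L^2(\mathbb R^{d_n}).\tag{6.1}$$

**Theorem 6.1** *Let $\mu$ be measurable with $1\le\mu\le CW_{(1)}$.*

(a) *If $P/\mu$ is essentially bounded, then for all $f$ in a dense $G_\delta$ subset of $H_\mu$, every self-consistent system satisfies $U_n\subseteq H^{s_n}$ for all $n$. If $N=2$, this holds for every $f\in H_\mu$.*

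(b) *Otherwise, for all $f$ in a dense $G_\delta$ subset of $H_\mu$, every best rank-one approximation has a factor $u^n\notin H^{s_n}$.*

*Proof* (a) For $j\in\mathbb N$, consider the set of those $f$ for which $K^{N-2}\operatorname{tail}_P(f,K)<1/j$ for some $K\ge1$. It is open in $L^2_\mu$. It contains all functions supported where $W_{(1)}$ is bounded, so it is dense. Baire's theorem and Theorem 3.2(iv) give the first claim. The second is Theorem 3.2(i).

(b) For $K\in\mathbb N$, let $A_K$ be the set of $f\in L^2_\mu$ that have a maximizer with $\|W_nu^n\|_0\le K$ for all $n$. Weak compactness and weak lower semicontinuity of the weighted norms show that $A_K$ is closed. By Baire's theorem, it suffices to show that $A_K$ has no interior point. Suppose that it has one.

*Step 1: Localizing the maximizers.* Take a nonzero interior point $h$, with a maximizer $v=v^1\otimes\dots\otimes v^N$ satisfying $\|W_nv^n\|_0\le K$. Then $v\in L^2_\mu$. Choose $\alpha>0$ so small that $f_0=h+\alpha v$ is an interior point. Choose $0<\delta\le\alpha/4$ such that the ball of radius $\delta$ about $f_0$ in $L^2_\mu$ lies in $A_K$.

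For $f$ in this ball and any maximizer $T$ of $f$,
$$\sigma(h)+\alpha-\delta\le|(f,v)_0|\le\sigma(f)\le\sigma(h)+\alpha|(v,T)_0|+\delta .$$
Consequently
$$|(v,T)_0|\ge\tfrac12,\qquad 0<\sigma(f)\le S:=\|f_0\|_0+\delta.\tag{6.2}$$
Fix $\eta>0$ with $\eta\,(1+C(N-1)K^{N-1})<\delta$.

*Step 2: A perturbation.* Let $\kappa_n=W_n/(\mu\prod_{m\ne n}W_m)$. One of these functions is essentially unbounded, say $\kappa_1$. Given $\Lambda\ge4K^{N-1}$, choose a Lebesgue point $\xi$ of $\mu^2$ with $\kappa_1(\xi)>\Lambda$. Since $\kappa_1\kappa_n\le1$ for $n\ge2$, we have $\kappa_n(\xi)<1/\Lambda$ for these $n$.

Put $\lambda_n=W_n(\xi_n)$. Let $b_j^n$ be the $L^2$-normalized indicator function of the cube with center $\xi_n$ and side $1/j$. Then $b_j^n\rightharpoonup0$ as $j\to\infty$. Define
$$f_j=f_0+\eta\sum_{m=2}^N\frac{v[m;b_j^m]}{\lambda_m}+\frac{\eta}{\mu(\xi)}\,b_j^1\otimes\dots\otimes b_j^N .$$
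From $\mu\le C\prod_nW_n$ and the choice of $\xi$, we obtain
$$\limsup_j\|\mu(f_j-f_0)\|_0\le\eta\,\big(C(N-1)K^{N-1}+1\big)<\delta .$$
So for large $j$, the function $f_j$ has a maximizer $T_j=\bigotimes_nu_j^n$ with $\|W_nu_j^n\|_0\le K$. Since $\|b_j^n/W_n\|_0\to1/\lambda_n$, we may pass to a subsequence along which
$$\lambda_n|(u_j^n,b_j^n)_0|\to\beta_n\le K\qquad(n=1,\dots,N).$$

*Step 3: The contradiction.* Apply (6.1) to $f_j$ with $b=b_j^n$, and multiply by $\lambda_n$. The terms of $f_j$ contribute to the left side as follows.

- The contributions of $f_0$ and of $v[m;b_j^m]$ with $m\ne n$ tend to zero, because $b_j^n\rightharpoonup0$.
- For $n\ge2$, the term with $m=n$ contributes $\eta\prod_{l\ne n}(v^l,u_j^l)_0$. By (6.2), its modulus is at least $\eta/2$.
- The modulus of the contribution of the last term tends to $\eta\,\kappa_n(\xi)\prod_{l\ne n}\beta_l$.

For $n\ge2$ it follows that
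$$S\beta_n\ge\eta/2-\eta K^{N-1}/\Lambda\ge\eta/4 .$$
For $n=1$ we then obtain
$$SK\ge S\beta_1\ge\eta\Lambda\Big(\frac{\eta}{4S}\Big)^{N-1}.$$
The numbers $S$, $K$ and $\eta$ do not depend on $\Lambda$. This is impossible for large $\Lambda$. ∎

*Remark 6.2* For $N=2$, the space $H_R$ is thus the largest of the spaces in Theorem 6.1 in which the conclusion of Theorem 4.1(i) always holds. If $s_1=\dots=s_N>0$, the same is true for every $N$ among weights that depend only on $W_{(1)}$ and $W_{(2)}$. Indeed, $P$ and $R$ are comparable on the set where $|\omega_m|<\min\{1,|\omega_1|,|\omega_2|\}$ for all $m\ge3$, and $(W_{(1)},W_{(2)})$ takes almost all of its possible values there.

For $N\ge3$ the exceptional set in Theorem 6.1(a) can be nonempty. The next theorem shows that parts (ii) and (iii) of Theorem 4.1 are sharp.

**Theorem 6.3** *Let $N\ge3$ and $s_1=\dots=s_N=s>0$.*

(a) *For every $\theta\in(0,1]$ there is an $f\in H_P$ such that no factor of a best rank-one approximation belongs to $H^{\theta s}$.*

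(b) *For every $\varepsilon\in(0,1)$ there is an $f\in H_P\cap H^{\varepsilon s}$ such that no factor of a best rank-one approximation belongs to $H^s$.*

*Proof* Put $p=N-1\ge2$. In (a) let $q=p$. In (b) let $q=p/(1-\varepsilon)$ and $\theta=1$. In both cases $(q-p)(1-\theta)=0$.

Choose $\lambda_0$ with $\lambda_0^\theta\ge64N$, and put $\lambda_{j+1}=\lambda_j^q$. Let $e_j^n\ge0$ be a unit vector supported in $\{\lambda_j\le W_n<2\lambda_j\}$, and let $E_j=\bigotimes_ne_j^n$. Define, in frequency space,
$$f=E_0+\sum_{j\ge0}c_j\sum_{n=1}^NE_j[n;e_{j+1}^n],\qquad c_j=\frac{2^{-j}}{8N}\,\lambda_j^{p-q}.$$
Then $f\ge0$ and $\|f-E_0\|_0\le1/4$. On the support of $E_j[n;e^n_{j+1}]$ we have $P\le2\lambda_j^{q-p}$. In case (b) we also have $W_{(1)}^\varepsilon\le2\lambda_j^{q-p}$ there. So $f$ belongs to the stated spaces.

Replacing the factors of a maximizer by their moduli gives a maximizer with the same weighted norms. It therefore suffices to treat a maximizer $T$ with factors $u^n\ge0$. Put $x_j=\min_n(u^n,e_j^n)_0$. Since $1\le\sigma(f)\le2$, we have $(E_0,T)_0\ge3/4$, and hence $x_0\ge1/2$. By (6.1) with $b=e_{j+1}^n$ and positivity,
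$$x_{j+1}\ge\tfrac12c_jx_j^p .$$
The numbers $y_j=\lambda_j^\theta x_j$ therefore satisfy
$$y_0\ge32N,\qquad y_{j+1}\ge\frac{2^{-j}}{16N}\,y_j^p .$$
As $p\ge2$, induction gives $y_j\ge32N\cdot2^j$. But $\|W_n^\theta u^n\|_0\ge y_j$ for all $n$ and $j$. ∎

## 7 Analytic Factors of Electronic Wave Functions

With exponential weights, a positive fraction of the regularity is all that analyticity requires. This makes Theorem 3.2(ii) particularly useful.

**Lemma 7.1** *Let $G(t)=e^{itA}$ be a strongly continuous unitary group on $L^2(\mathbb R^d)$, and let $f\in L^2(\mathbb R^{dN})$. Suppose that $t\mapsto G(t)^{\otimes N}f$ extends holomorphically to a complex neighborhood of $0$. Then every self-consistent system for $f$ is contained in the domain of $e^{\tau|A|}$ for some $\tau>0$.*

*Proof* By the spectral theorem, we may assume that $A$ is multiplication by a real function $a$ on a $\sigma$-finite measure space. Put $b(x)=\sum_na(x_n)$. Stone's theorem and Cauchy's estimates give $\|b^kf\|_0\le Ck!\,\delta^{-k}$ for some $\delta>0$ and all $k$. Hence $e^{\tau|b|}f\in L^2$ for $0<\tau<\delta$. For the weights $W_n=e^{\tau|a(x_n)|}$, the triangle inequality gives $P\le e^{\tau|b|}$. Apply Theorem 3.2(ii). ∎

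Consider the Hamiltonian
$$\mathcal H=-\Delta-\sum_{n=1}^N\sum_{k=1}^J\frac{Z_k}{|x_n-a_k|}+\sum_{m<n}\frac1{|x_m-x_n|},$$
with nuclei at $a_1,\dots,a_J\in\mathbb R^3$. It is self-adjoint on $H^2(\mathbb R^{3N})$ [14, Sect. X.2]. Let $\mathcal S\subseteq L^2(\mathbb R^{3N})$ be the subspace of functions that are antisymmetric under a fixed, possibly trivial, group of permutations of the electrons. This includes the spin components of fermionic wave functions.

**Theorem 7.2** *Let $f\in\mathcal S$ be an eigenfunction for an isolated eigenvalue of finite multiplicity of $\mathcal H|_{\mathcal S}$. Then all functions in a self-consistent system for $f$ are real analytic on $\mathbb R^3\setminus\{a_1,\dots,a_J\}$. In particular, this holds for the factors and subspaces in Theorems 4.1, 4.5 and 5.1.*

*Proof* Fix a point $y$ that is not a nucleus. After a rotation, its coordinates satisfy $y^\nu\ne a_k^\nu$ for all $k$ and $\nu=1,2,3$.

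*Step 1: Three flows.* For fixed $\nu$, let $\varphi_t$ be the flow on $\mathbb R$ of the vector field
$$\chi_\nu(z)=\prod_k\tanh(z-a_k^\nu).$$
Let $\Phi_t:\mathbb R^3\to\mathbb R^3$ act by $\varphi_t$ on the $\nu$th coordinate. It fixes all nuclei. The formula
$$(G_\nu(t)u)(x)=\varphi_t'(x^\nu)^{1/2}\,u(\Phi_t(x))$$
defines a strongly continuous unitary group $e^{itA_\nu}$.

The function $\chi_\nu$ is holomorphic and bounded for $|\operatorname{Im}z|<1$. Thus $\varphi_t(z)$ extends holomorphically to small complex $t$ and $|\operatorname{Im}z|<1/2$, with $|\varphi_t(z)-z|\le C|t|$. By Cauchy's estimates, $\varphi_t'-1$, $\varphi_t''$ and $\varphi_t'''$ are $O(|t|)$, uniformly on $\mathbb R$.

*Step 2: Analyticity of $f$ along the flows.* Put $\mathbf G(t)=G_\nu(t)^{\otimes N}$. For real $t$, this operator preserves $\mathcal S$ and $H^2$. In $\mathcal H(t)=\mathbf G(t)\mathcal H\mathbf G(-t)$, the derivative $\partial_\nu$ of each electron is replaced by $(\varphi_t')^{-1/2}\partial_\nu(\varphi_t')^{-1/2}$.

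Each Coulomb term is a multiple of $|x-x'|^{-1}$, where $x$ is an electron and $x'$ is another electron or a nucleus. It is replaced by the same multiple of
$$\Big(\sum_{i=1}^3\big(\Phi_t(x)^i-\Phi_t(x')^i\big)^2\Big)^{-1/2}=\frac{1+O(|t|)}{|x-x'|}.$$
The numerator is holomorphic in $t$, and the bound is uniform in $x$ and $x'$. By Hardy's inequality, $\mathcal H(t)$ therefore extends to a holomorphic family of bounded operators from $H^2\cap\mathcal S$ to $\mathcal S$ near $t=0$.

We now use the argument of O'Connor's lemma [15]. Let $\Gamma$ be a small circle around the eigenvalue. By a Neumann series,
$$Q(t)=\frac1{2\pi i}\oint_\Gamma(z-\mathcal H(t))^{-1}\,dz$$
is holomorphic for small $t$. For real $t$ it equals $\mathbf G(t)Q(0)\mathbf G(-t)$. The vectors $h\in\mathcal S$ for which $\mathbf G(t)h$ is entire are dense in $\mathcal S$, by the spectral theorem. Since $Q(0)$ has finite rank, $f=Q(0)h$ for one such $h$. Hence
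$$\mathbf G(t)f=Q(t)\mathbf G(t)h$$
extends holomorphically near $0$. By Lemma 7.1, each function $u$ in the system lies in the domains of $e^{\tau|A_\nu|}$, $\nu=1,2,3$, for some $\tau>0$.

*Step 3: Straightening the flows.* Let $I_\nu$ be the component of $\{\chi_\nu\ne0\}$ that contains $y^\nu$. Following the $\nu$th flow from $y^\nu$ for time $z^\nu$ defines an analytic diffeomorphism $z^\nu\mapsto x^\nu(z^\nu)$ from $\mathbb R$ onto $I_\nu$.

The box $I=I_1\times I_2\times I_3$ is invariant under all three flows, so $L^2(I)$ reduces the three groups. The map
$$u\mapsto\tilde u,\qquad\tilde u(z)=u(x(z))\prod_\nu|\chi_\nu(x^\nu(z^\nu))|^{1/2},$$
is unitary from $L^2(I)$ onto $L^2(\mathbb R^3)$. Since $\varphi_t'=(\chi_\nu\circ\varphi_t)/\chi_\nu$ on $I_\nu$, it turns $G_\nu(t)$ into translation in $z^\nu$. By Step 2, the Fourier transform of $\tilde u$ is square integrable after multiplication by $e^{\tau\max_\nu|\zeta^\nu|}$. Thus $\tilde u$ is real analytic, and so is $u$ on the neighborhood $I$ of $y$. ∎

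## 8 Conclusion

The factors of a best tensor product approximation solve a closed system of integral equations, in which each factor benefits from the regularity of the others. For this reason, smoothness of the target is needed only at frequencies where one variable dominates.

The weight $R$ suffices for every target, and the weight $P$ is the exact threshold for generic targets. For $N=2$ the two coincide. For $N\ge3$, Theorems 4.1, 6.1 and 6.3 show that $R$ suffices for every target while $P$ is necessary but in general insufficient. We have not characterized all the intermediate weights that suffice.
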